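# The choice of insurance costs for a store used for arbitrage and buffering

Claude

*Autonomous unpublished manuscript*

## Abstract

Cruise and Zachary control a store by repeatedly solving a deterministic problem, in which an insurance cost attached to the level of the store stands in for random shocks. The exact insurance costs depend on the solution of the stochastic problem. We ask how much is lost if they are replaced by one nonincreasing function chosen without knowledge of prices.

We assume convex trading costs with marginal prices in $[0,L]$, a unit charging rate, a discharging rate at least as large, and a cost $q\ge 2L$ per unit of unserved energy. Shocks are i.i.d. and nonnegative, with mean $\mu<1$. A function built from a ruin probability loses at most $L\mu$ per period, whatever the prices, the capacity and $q$. For large stores this is best possible up to a factor $1-O(\mu^{1/3})$. An explicit convex function loses at most $9L\mu/(1-\mu)$, and there are examples in which even price-dependent convex functions must lose order $L\mu$. In contrast, insuring against one shock at a time gives a loss bounded in $q$ and the capacity if and only if the shocks satisfy a single-big-jump condition.

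## 1 Introduction

A store which trades energy, and must also cover emergencies, has to decide how much to hold back. The cost of unserved energy may exceed market prices by orders of magnitude. An approximate control is therefore of most use when its error stays bounded as that cost grows.

Cruise and Zachary [1], extending the arbitrage theory of [2], plan the levels $s_t$ of the store by minimising $\sum_t[C_t(s_t-s_{t-1})+A_t(s_t)]$, and re-solve after each shock. Here $C_t$ is a trading cost and $A_t$ is an insurance cost. The control is optimal when $A_t$ is the exact expected cost of a shock, but this involves the optimal future operation of the store. They therefore suggest approximations, beginning with the cost of meeting a shock and immediately restoring the level, which they recommend for rare and expensive shocks. Their algorithm assumes that the $A_t$ are convex. Their examples use the price-independent functions $ae^{-\kappa s}$ and $b/s$. The loss caused by these choices is not bounded in [1].

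Gros and Zanon [3] show for general Markov decision processes that a modified cost makes deterministic planning optimal. Their modification again requires the optimal value function. Buffering without arbitrage is studied in [4, 5], and trading under random interventions which must always be met is studied in [6]. The loss from truncating the horizon of a deterministic storage problem is bounded in [7]. Glasserman [8] shows that safety stocks under limited production capacity are governed by the Lundberg exponent of a random walk, and the same exponent appears below. We know of no earlier bound on the loss of the method of [1] which is uniform in prices and in the cost of unserved energy.

In the present paper we ask which insurance function should be used, and what is lost by using it. Under the assumptions of Section 2, and measuring loss per period, we prove the following.

1. The cost $q$ times a moving average of a ruin probability loses at most $L\mu$ (Theorem 3). As the capacity grows, no nonincreasing function independent of time and prices can guarantee less than $(1-O(\mu^{1/3}))L\mu$ (Theorem 8).
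2. Let $Z$ be the greatest deficit that shocks create before charging at full rate has overtaken them. The convex function $q\,\mathbb E(Z-s)^+$ loses at most $9L\mu/(1-\mu)$ (Theorem 5). The order $L\mu$ cannot in general be improved by convex functions, even if they depend on time and on all prices (Theorem 9).
3. Immediate restoration at a fixed unit price in effect replaces $Z$ by a single shock $D$. Its loss is bounded in $q$ and the capacity exactly when $\mathbb P(Z>x)\le K\,\mathbb P(D>x)$ for some $K$ and all $x$ (Theorem 7). For bounded shocks which can exceed one period's charge, however rare they are, its loss in a large enough store grows linearly in $q$.

The upper bounds use two familiar devices: subtracting a potential from the costs [9], and bounding a loss by the oscillation of a Bellman residual [10]. The key point is that, once the value function for buffering alone is subtracted, the remaining value function has slopes in $[-L,0]$, however large $q$ may be.

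Section 2 defines the model and Section 3 separates the two services. Section 4 constructs the convex function, and Section 5 treats immediate restoration. Section 6 proves the lower bounds, and Section 7 contains examples.

## 2 Problem formulation

A store of capacity $E$ is operated in periods $t=1,\dots,T$. We choose units so that its planned input per period is at most $1$. Its planned output is at most $P_O$, where $1\le P_O<\infty$. Each cost function $C_t$ is convex on $[-P_O,1]$, with $C_t(0)=0$ and all slopes in $[0,L]$. These functions are known in advance. As in [1], they may include market impact and round-trip losses.

Given the level $S_{t-1}$, the store chooses $X_t\in[-P_O,1]$ so that the planned level $Y_t=S_{t-1}+X_t$ lies in $[0,E]$. A shock $D_t\ge0$ then occurs, and is met as far as the contents of the store allow. The unserved energy is $U_t=(D_t-Y_t)^+$, and
$$S_t=S_{t-1}+X_t-D_t+U_t. \tag{1}$$
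In particular,
$$-E\le\sum_{t=1}^T X_t\le E+\sum_{t=1}^T D_t. \tag{2}$$

The shocks are independent copies of a random variable $D$ with mean $\mu\in(0,1)$. We write $\bar F(x)=\mathbb P(D>x)$ and $\Sigma_n=D_1+\dots+D_n$. A nonanticipating control $\pi$ has cost
$$J(\pi)=\mathbb E\sum_{t=1}^T\,[C_t(X_t)+qU_t],$$
where $q\ge2L>0$. Its minimum is denoted by $J^*$.

Given continuous functions $A_t$ and a level $s_{t-1}$, the deterministic problem of [1] is:

**P:** minimise $\sum_{u=t}^T[C_u(s_u-s_{u-1})+A_u(s_u)]$ subject to $0\le s_u\le E$ and $-P_O\le s_u-s_{u-1}\le1$.

We call a solution a *plan*. The *re-solving control* follows a plan until a positive shock occurs, and then makes a new plan from the level reached. Ties are broken by any fixed measurable rule. If $V_t$ is the value function of the stochastic problem, this control is optimal for the exact insurance costs
$$A_t(y)=\mathbb E\big[q(D-y)^++V_t((y-D)^+)\big]-V_t(y). \tag{3}$$

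A *premium* is a continuous nonincreasing function $A$ on $[0,E]$. It may depend on the store, on $L$ and $q$, and on the shock distribution, but not on $T$ or the $C_t$. Additive constants are irrelevant, so we set $A(y)=0$ for $y\ge E$. The control $\pi_A$ is the re-solving control with
$$A_t=A\quad(t<T),\qquad A_T(y)=\sum_{k\ge0}A(y+k).$$
Thus, after the last period, the premium is charged until the store could have refilled. The *regret* of $A$ is
$$\operatorname{Reg}(A)=\limsup_{T\to\infty}\frac1T\sup_{S_0,C_1,\dots,C_T}\big[J(\pi_A)-J^*\big].$$

## 3 Separation of buffering from arbitrage

A store which always charges at full rate, starting from the planned level $u$, has planned levels $W_n=u+n-\Sigma_n$ until it fails or fills. Its *ruin probability* is
$$\psi(u)=\mathbb P\big(\text{for some }n\ge0:\ W_0,\dots,W_n<E\text{ and }D_{n+1}>W_n\big).$$

Call $w:[0,\infty)\to[0,\infty)$ a *weight* if it is nonincreasing and right-continuous, and vanishes on $[E,\infty)$. Then $v=q\psi$ is a weight. For any weight $w$, define
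$$G_w(y)=\int_y^\infty w,\qquad A_w(y)=\int_y^{y+1}w,\qquad J_w(\pi)=\mathbb E\sum_{t=1}^T\Big[C_t(X_t)+\int_{I_t}w\Big],$$
where $I_t=(Y_t,S_{t-1}+1)$. The function $A_w$ is a premium. The interval $I_t$ has length $1-X_t$, and represents the charge forgone in period $t$.

**Proposition 1.** *There is a constant $g\ge0$ such that every control satisfies*
$$J(\pi)=J_v(\pi)+Tg+G_v(S_0+1)-\mathbb E\,G_v(S_T+1). \tag{4}$$
*Further, $\int_0^1\psi\le\mu$.*

*Proof.* Conditioning on the first shock gives
$$\psi(u)=\bar F(u)+\mathbb E[\psi(u+1-D);\,D\le u],\qquad u<E.$$
Multiply by $q$ and integrate over $(y,E)$. This gives
$$\mathbb E\big[q(D-y)^++G_v((y-D)^++1)\big]=G_v(y)+g,\qquad 0\le y\le E,$$
where $g\ge0$ is the value of the left side at $y=E$. Setting $y=Y_t$ and summing over $t$ gives (4). Setting $y=0$ gives $q\mu=q\int_0^1\psi+g$. ∎

The last two terms of (4) are bounded in $T$, so regrets may be computed with $J_v$ in place of $J$.

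Let $\mathcal L$ be the class of functions $R$ on $[0,E]$ such that $0\le R(s)-R(s')\le L(s'-s)$ whenever $s\le s'$. The next result places no restriction on the size of the weight.

**Proposition 2.** *Let $w$ be a weight, let $R\in\mathcal L$, and define*
$$\tilde R(s)=\min_y\Big[C_t(y-s)+\int_y^{s+1}w+R(y)\Big], \tag{5}$$
*the minimum being over $y\in[0,E]\cap[s-P_O,s+1]$. Then $\tilde R\in\mathcal L$. Every minimiser $y$ satisfies $w\le L$ on $(y,s+1)$.*

*Proof.* Let $s'=s+\eta$ with $\eta>0$. If $y$ is optimal for $s$, then $\min(y+\eta,E)$ is feasible for $s'$, and increases none of the three terms in (5). Hence $\tilde R(s')\le\tilde R(s)$.

Conversely, let $y'$ be optimal for $s'$ and put $y=\min(y',s+1)$. This is feasible for $s$, and $0\le y'-y\le\eta$. The integral in (5) is no larger for $(s,y)$ than for $(s',y')$, since either it vanishes or $y=y'$. The other two terms give
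$$\tilde R(s)-\tilde R(s')\le L\big(\eta-(y'-y)\big)+L(y'-y)=L\eta.$$

The last assertion is trivial if $y=\min(s+1,E)$. Otherwise $y$ may be increased by a small amount $\eta$, which changes the objective by at most $L\eta-\int_y^{y+\eta}w$. Hence $w(y)\le L$. ∎

Write $\|f\|=\sup_{y\ge0}\int_y^{y+1}f^+$.

**Theorem 3.** *For every weight $w$,*
$$\operatorname{Reg}(A_w)\le L\mu+2\big\|(v-w)\mathbf 1_{\{w\le L\}}\big\|+2\big\|(w-v)\mathbf 1_{\{v\le L\}}\big\|. \tag{6}$$
*In particular the ruin premium*
$$A^\circ(y)=q\int_y^{y+1}\psi(u)\,du$$
*satisfies $\operatorname{Reg}(A^\circ)\le L\mu$.*

*Proof.* We have $A_w(y)=G_w(y)-G_w(y+1)$, and the corresponding terminal function is $G_w$. The objective of **P** is therefore
$$G_w(s_{t-1}+1)+\sum_{u=t}^T\Big[C_u(s_u-s_{u-1})+\int_{s_u}^{s_{u-1}+1}w\Big].$$
Put $R_T=0$, and obtain $R_{t-1}$ from $R_t$ by (5). The control $\pi_w=\pi_{A_w}$ attains the minimum in this recursion in every period. Summing over periods, every control satisfies
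$$J_w(\pi)\ge R_0(S_0)+\mathbb E\sum_{t=1}^T[R_t(S_t)-R_t(Y_t)],$$
with equality for $\pi_w$. By Proposition 2 each summand lies in $[0,LD_t]$. Thus
$$J_w(\pi)\ge R_0(S_0),\qquad J_w(\pi_w)\le R_0(S_0)+TL\mu. \tag{7}$$
Proposition 2 also gives $w\le L$ on every interval $I_t$ of $\pi_w$.

Let $\pi^*$ minimise $J_v$. Its dynamic programming recursion is (5) with weight $v$, and with $R(y)$ replaced by $\mathbb E R((y-D)^+)$. This replacement preserves $\mathcal L$. Hence $v\le L$ on every interval $I_t$ of $\pi^*$.

From (7),
$$J_v(\pi_w)-J_v(\pi^*)\le TL\mu+\mathbb E_{\pi_w}\sum_t\int_{I_t}(v-w)+\mathbb E_{\pi^*}\sum_t\int_{I_t}(w-v).$$
Each $I_t$ is covered by at most $2-X_t$ unit intervals, and $\sum_t(2-X_t)\le2T+E$ by (2). This proves (6). Taking $w=v$ gives the last assertion. ∎

**Remark 1.** The last assertion extends to independent shocks with different distributions. Let $\psi_t$ be the ruin probability for the periods $t,\dots,T$, with $\psi_{T+1}=0$, and use
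$$A_t(y)=G_{q\psi_t}(y)-G_{q\psi_{t+1}}(y+1).$$
The same proofs apply with the weight $q\psi_t$ in period $t$. The terminal term in (4) now vanishes, so the loss is at most $L\sum_t\mathbb E D_t$ for every $T$. Up to constants, these $A_t$ are the exact costs (3) of a store facing zero prices.

## 4 Determination of a convex premium

The ruin premium need not be convex (see Section 7), whereas the Lagrangian theory of [1] requires convexity. We obtain a convex premium by grouping shocks into episodes, using the classical ladder decomposition of a random walk. Define
$$\tau=\min\{n\ge1:\Sigma_n<n\},\qquad Z=\max_{1\le n\le\tau}(\Sigma_n-n+1),\qquad h=\tau-\Sigma_\tau.$$
The first episode ends at time $\tau$, when charging has overtaken the shocks. The variable $Z$ is the least initial planned level which survives it.

We have $D_1\le Z\le\Sigma_\tau$ and $0<h\le1$. By Wald's identity, $\mathbb EZ<\infty$ and
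$$\mathbb Eh=(1-\mu)\mathbb E\tau\ge1-\mu. \tag{8}$$

Let $\beta(x)=\mathbb P(Z>x)$. The *episode premium* is
$$\hat A(y)=q\int_y^E\beta=q\,\mathbb E(Z-y)^+-q\,\mathbb E(Z-E)^+,\qquad 0\le y\le E.$$
It is convex, and depends on $E$ only through an additive constant.

Successive episodes give independent copies $(Z_k,h_k)$ of $(Z,h)$. Put $H_k=h_1+\dots+h_k$, with $H_0=0$, and $b=\beta\mathbf 1_{[0,E)}$. Define
$$\Lambda(u)=\sum_{k\ge0}b(u+k),\qquad \Psi(u)=\sum_{k\ge0}\mathbb E\,b(u+H_k).$$
Then $\hat A=A_w$ for the weight $w=q\Lambda$.

**Proposition 4.** *We have*

(i) $(1-\psi)\Lambda\le\psi\le\Psi$;

(ii) $\Lambda\le\Psi\le2\Lambda/(1-\mu)$;

(iii) $\int_y^{y+1}(\Psi-\Lambda)\le\mu\Psi(y)$ *for all $y\ge0$.*

*Proof.* (i) Episode $k+1$ starts from the planned level $u+H_k$, and contains no higher planned level. Ruin therefore occurs exactly when $u+H_k<\min(E,Z_{k+1})$ for some $k\ge0$. Let $\Omega_k$ be the event that this holds for no index less than $k$. By independence,
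$$\psi(u)=\sum_{k\ge0}\mathbb E[b(u+H_k);\Omega_k].$$
Both inequalities follow, since $H_k\le k$ and $\mathbb P(\Omega_k)\ge1-\psi(u)$.

(ii) The first inequality follows from $H_k\le k$. The expected number of $H_k$ in any interval $[j,j+1)$ is at most $\mathbb E\min\{k:H_k\ge1\}$. By Wald's identity this is at most $2/\mathbb Eh$. The second inequality now follows from (8) and the monotonicity of $b$.

(iii) We have $\int_y^{y+1}\Lambda=\int_y^\infty b=\sum_k\int_{y+H_k}^{y+H_{k+1}}b$. Hence
$$\int_y^{y+1}(\Psi-\Lambda)=\sum_k\mathbb E\int_{y+H_{k+1}}^{y+H_k+1}b\le\sum_k\mathbb E\big[(1-h_{k+1})\,b(y+H_k)\big]\le\mu\Psi(y),$$
by independence and (8). ∎

**Theorem 5.** *The episode premium satisfies*
$$\operatorname{Reg}(\hat A)\le\frac{9L\mu}{1-\mu}.$$
*If the shocks are integer-valued, then also $\operatorname{Reg}(\hat A)\le L\mu+4L^2/q$.*

*Proof.* On $\{v\le L\}$ we have $\psi\le L/q\le1/2$. Proposition 4(i) then gives $q\Lambda\le2L$ and $q\Lambda-v\le q\Lambda\psi\le2L\psi$. Using Proposition 1, we conclude that every weight $w\le q\Lambda$ satisfies
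$$\big\|(w-v)\mathbf 1_{\{v\le L\}}\big\|\le2L\min(\mu,L/q). \tag{9}$$

Now take $w=q\Lambda$. The set $\{w\le L\}$ is a closed half-line. For $y$ in this set, Proposition 4 gives
$$\int_y^{y+1}(v-w)^+\le q\int_y^{y+1}(\Psi-\Lambda)\le q\mu\Psi(y)\le\frac{2L\mu}{1-\mu}.$$
Thus (6) yields $\operatorname{Reg}(\hat A)\le5L\mu+4L\mu/(1-\mu)$, which gives the first bound.

For integer-valued shocks $h=1$, so that $\Psi=\Lambda$ and $v\le w$. The second bound follows from (6) and (9). ∎

## 5 The immediate-restoration premium

Suppose the energy supplied to a shock is regarded as being replaced at once, at a unit price $r\in[0,L]$. The expected cost of the shock is then $q\,\mathbb E(D-y)^++r\,\mathbb E\min(D,y)$. This is the first approximation of [1, Section 4], with a fixed restoration price. Up to a constant it equals
$$\bar A(y)=(q-r)\int_y^E\bar F.$$
It ignores the chance that further shocks arrive while the store is recharging.

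**Proposition 6.** *Suppose that $x\ge0$, $E=x+1$ and $q\bar F(x)<L$. Then*
$$\operatorname{Reg}(\bar A)\ge\tfrac12(1-\mu)\,q\,\beta(x+1)-2L.$$

*Proof.* Let $T$ be even. Take $C_t(z)=Lz$ for odd $t$, and $C_t=0$ for even $t$. If a plan had $s_t>x$ at an odd time, we could lower that single level to $x$. This is feasible, and reduces the objective since $q\bar F(x)<L$. Hence $Y_t\le E-1$ for all odd $t$.

It follows that at least half of $I_t$ lies below $E$ when $t$ is odd, and all of it when $t$ is even. On $[0,E)$ we have $\psi\ge\beta(E)$. By (2), the expected total length of the $I_t$ is at least $(1-\mu)T-E$. Also by (2), the total trading cost is at least $-L\sum_t(1-X_t)\ge-L(T+E)$. Therefore
$$J_v(\pi_{\bar A})\ge\tfrac12q\beta(E)\big[(1-\mu)T-E\big]-L(T+E).$$
The control which always charges as fast as possible has $J_v\le LT$. The result follows from (4). ∎

**Theorem 7.** *Fix $L$, $r$, $P_O$ and the shock distribution. Then $\operatorname{Reg}(\bar A)$ is bounded over all $q\ge2L$ and $E>0$ if and only if, for some $K<\infty$,*
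$$\mathbb P(Z>x)\le K\,\mathbb P(D>x)\qquad\text{for all }x\ge0. \tag{10}$$
*Condition (10) fails whenever $\mathbb Ee^{\theta(D-1)}=1$ for some $\theta>0$.*

*Proof.* We have $\bar A=A_w$, where
$$w(u)=(q-r)\sum_{k\ge0}\bar F(u+k)\mathbf 1_{\{u+k<E\}}.$$
Since $\bar F\le\beta$, we have $w\le q\Lambda$. Hence (6), (9) and Proposition 4 give
$$\operatorname{Reg}(\bar A)\le5L\mu+\frac{4}{1-\mu}\sup\{q\Lambda(u):w(u)\le L\}. \tag{11}$$
Under (10) we have $q\Lambda\le2Kw$, because $q-r\ge q/2$. The regret is then at most $5L\mu+8KL/(1-\mu)$.

Conversely, suppose the regret is bounded. If $\bar F(x)<1/2$, let $q$ increase to $L/\bar F(x)$ in Proposition 6. This gives a constant $K_1\ge2$ such that
$$\beta(x+1)\le K_1\bar F(x),\qquad x\ge0, \tag{12}$$
the inequality being trivial when $\bar F(x)\ge1/2$.

If $D\le1$ almost surely, then $Z=D_1$ and (10) holds. Otherwise choose $a>0$ with $\bar F(1+a)>0$, and an integer $m\ge2/a$. If $D_1,\dots,D_m>1+a$ and $D_{m+1}>x-1$, then $Z>x+1$. Thus
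$$\beta(x+1)\ge\bar F(1+a)^m\,\bar F(x-1).$$
With (12), this gives $\bar F(x-1)\le K_2\bar F(x)$ for a constant $K_2$. A second use of (12) gives $\beta(x)\le K_1K_2\bar F(x)$ for $x\ge1$. Since $\bar F(1)>0$, condition (10) follows.

Finally, suppose that $\mathbb Ee^{\theta(D-1)}=1$ and that (10) holds. Then $\mathbb Ee^{\theta Z}<\infty$. The martingale $e^{\theta(\Sigma_n-n)}$, stopped at $\tau$, is dominated by $e^{\theta Z}$. Hence $\mathbb Ee^{-\theta h}=1$, which contradicts $h>0$. ∎

**Remark 2.** The comparison control in Proposition 6 never sells. Thus, when (10) fails, the use of $\bar A$ can be worse by an unbounded amount than giving up arbitrage altogether.

## 6 Lower bounds

We first show that the constant in the bound $L\mu$ cannot be reduced. The proof has two parts. A steep premium wastes capacity, while a shallow one sets too little aside for shocks during a long wait for a sale.

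**Theorem 8.** *There is an absolute constant $K_0$ with the following property. For fixed $L$, $q$, $P_O$ and shock distribution, as $E\to\infty$ through the integers,*
$$\liminf_{E\to\infty}\ \inf_A\operatorname{Reg}(A)\ge(1-K_0\mu^{1/3})L\mu,$$
*where the infimum is over all premiums as defined in Section 2.*

*Proof.* Take $L=1$ and put $\varepsilon=\mu^{1/3}$. By enlarging $K_0$, we may assume that $\varepsilon$ is less than a small absolute constant. We may also assume that $\operatorname{Reg}(A)\le\mu$. All error terms below are uniform in $A$.

*Step 1: the premium is shallow.* We show that, for large $E$,
$$A(y)\le5\mu E/y,\qquad 5\mu E\le y\le E. \tag{13}$$
Suppose that $A(y)>c$, where $c=5\mu E/y$. Let $S_0=E$. Let prices repeat in cycles of $E$ periods with $C_t(z)=cz$, followed by $E$ periods with $C_t=0$.

Suppose a plan sells in a period $t$ of price $c$. Add one unit to that period's increment and keep all later increments, truncating the level at $E$ whenever necessary. Trading costs rise by at most $c$.

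Let $u^*\ge t$ be the first time at which the new level is $E$, or $T$ if there is none. For $t\le u<u^*$, the premium falls by
$$A(s_u)-A(s_u+1)\ge A(s_u)-A(s_{u+1}).$$
At $u^*$ it falls by at least $A(s_{u^*})$, and afterwards it does not rise. The total saving is at least $A(s_t)$. Optimality gives $A(s_t)\le c$, and so $s_t>y$.

Thus $\pi_A$ earns at most $c(E-y)$ per cycle. On the other hand, apply (7) with $w=v$, and bound $R_0(E)$ by the path which empties and refills at unit rate. This shows that the minimum of $J_v$ is at most $-cE+2G_v(0)+2\mu E$ per cycle. Here $G_v(0)=o(E)$, since
$$\psi(u)\le\mathbb P\Big(\sup_n(\Sigma_n-n+1)>u\Big)\to0\qquad\text{as }u\to\infty.$$
Hence $\operatorname{Reg}(A)\ge cy/(2E)-\mu-o(1)=3\mu/2-o(1)$. This contradiction proves (13).

*Step 2: a second price sequence.* Put $\sigma=80\mu/E$, and let $B$ minimise $A(y)+\sigma y$ on $[E/4,E]$. By (13), $A(E/4)\le20\mu$. Hence $B\le E/2$, and $A(B)-A(B+\delta)\le\sigma\delta$ for all $\delta\ge0$. Define
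$$Q=\lfloor B-60\mu E/\varepsilon\rfloor,\qquad n=\lfloor\varepsilon E/(200\mu)\rfloor.$$
Then $n\sigma\le2\varepsilon/5$, and (13) gives $A(B-Q)\le\varepsilon/12$.

Let prices repeat in the following cycle. The last column defines a periodic feasible path $e_t$.

| Phase | Length | $C_t(z)$ | $e_t$ |
|---|---|---|---|
| I | $2E$ | $0$ | rises from $B-Q$ at unit rate until it reaches $E$ |
| II | $E$ | $\varepsilon z$ | $\min(E,B+P_Oj)$, with $j$ further periods left in the phase |
| III | $n$ | $z^+$ | $B$ |
| IV | $Q$ | $\max(z,-1)$ | falls at unit rate to $B-Q$ |

Let $t_0$ be the end of phase II in any cycle but the last. We claim that every plan $s$ made at time $0$ has $s_{t_0}<B+1$.

Suppose not. Put $\delta_t=(s_t-e_t)^+$, and let $\delta\ge1$ be the maximum of $\delta_t$ from $t_0$ to the end of phase IV. Replace $s$ by $\min(s,e)$ in phases II, III, IV and the following phase I. The new path is feasible, since $e_t=E$ at the end of each phase I.

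The trading cost in phase II falls by $\varepsilon\delta_{t_0}$. In phases III and IV we have $C_t(z)=(z-e_t+e_{t-1})^+$ up to a constant. The cost there falls by $\sum_t(\delta_t-\delta_{t-1})^+\ge\delta-\delta_{t_0}$. The total saving is at least $\varepsilon\delta$.

The rate constraints give $\delta_t\le\delta$ throughout the four phases. The premiums therefore rise by at most $\sum_t[A(e_t)-A(e_t+\delta)]$. Phase III contributes at most $n\sigma\delta$. In each other phase, the values $e_t<E$ are at least $B-Q$ and at least one unit apart. Such a phase contributes at most $\lceil\delta\rceil A(B-Q)\le\varepsilon\delta/6$. The total rise is at most $9\varepsilon\delta/10$, which contradicts optimality and proves the claim.

The claim passes to the re-solving control by the usual lattice argument [11]. Let $s$ and $s'$ be plans made at the same time, with $s'$ starting no higher than $s$. Their pointwise maximum and minimum are feasible. By convexity of the $C_t$, these have total objective no greater than that of $s$ and $s'$. Hence the maximum is a plan from the higher starting level.

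Shocks only lower the level. By induction over the shocks, the realised sequence $(Y_t)$ therefore lies below some plan made at time $0$. Thus $S_{t_0}<B+1$.

*Step 3: comparison of costs.* By (1), the actual cost of phase II under $\pi_A$ is at least $\varepsilon(S_{t_0}-E)$. The cost of phases III and IV is at least $\sum(X_t+U_t)\ge\sum D_t-S_{t_0}$, the sums being over those phases. The expected cost of a cycle is therefore at least
$$\mu n-\varepsilon E-(1-\varepsilon)(B+1). \tag{14}$$

Now put $m=\lfloor E-Q-\mu(n+2E)\rfloor$. Consider the control which charges as fast as possible in phase I, and sells one unit, when available, in each of the first $m$ periods of phase II and in each period of phase IV. It makes no other trades.

A cycle has length $O(E)$. By the law of large numbers, with probability tending to one, the total shock in every subinterval of the cycle is within $o(E)$ of its mean. On this event, whatever the starting level, phase I leaves $o(E)$ unserved and ends at level $E-o(E)$. The remaining shocks total $\mu(E+n+Q)+o(E)$. Since $Q\le E/2$, these shocks are all met and all the sales are made. The complementary event contributes $o(E)$ to the expected cost, by uniform integrability of the sample means.

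This control therefore costs at most $-\varepsilon m-Q+o(E)$ per cycle. Subtracting from (14) leaves at least
$$(1-\varepsilon)\mu n-62\mu E/\varepsilon-o(E).$$
A cycle has length at most $n+4E$, and $E/n\to200\varepsilon^2$. Hence $\operatorname{Reg}(A)\ge(1-K_0\varepsilon)\mu-o(1)$. ∎

We next allow the functions $A_t$ to depend on time and on the whole price sequence, and require only that they be convex. The obstruction is that convex functions force plans made from different levels to draw together sooner than is optimal.

**Theorem 9.** *There is an absolute constant $c_0>0$ with the following property. Let $E=1$, and let $D$ equal $d$ with probability $p$ and $0$ otherwise, where $0<d,p\le c_0L/q$. Then there is a periodic price sequence such that, whenever $T$ is a multiple of its period and $A_1,\dots,A_T$ are convex, the re-solving control $\pi$ satisfies*
$$J(\pi)-J^*\ge TL\mu/2000.$$
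*In particular, the exact insurance costs (3) are then not all convex.*

*Proof.* Take $L=1$ and $n=\lceil3/(2p)\rceil$, so that $(1-p)^n\le1/4$. The rate constraints are redundant, since $E=1$. Number the periods of a cycle $0,\dots,2n+1$, and put
$$C_0=0,\qquad C_n(z)=\max\big(\tfrac12z,\tfrac78z\big),\qquad C_{2n}(z)=\tfrac14z+\tfrac12\big(z-\tfrac d2\big)^+,\qquad C_{2n+1}(z)=z.$$
In all other periods put $C_t(z)=z^+$. We condition throughout on the history before the cycle.

Let $N=D_0+\dots+D_{2n-1}$. Put $\nu=1/4$ if $N=0$, and $\nu=3/4$ otherwise. For any control, define
$$\Theta=(1-Y_0)+\sum_{t=1}^{2n-1}|X_t|+(1-Y_{2n}).$$
The revenue in period $2n+1$ is at most $Y_{2n}$, and $q\ge\nu$. By (1), the cost of the cycle is therefore at least
$$\sum_{t=1}^{2n}[C_t(X_t)-\nu X_t]+\nu N-1+\nu(1-Y_0)+(1-\nu)(1-Y_{2n}).$$
The function $C_{2n}(z)-\nu z$ is minimised over $\mathbb R$ at $z=N$. When $X_t$ is chosen, the conditional mean of $\nu$ lies in $[1/4,3/4]$, and for $t=n$ it lies in $[5/8,3/4]$. So the expected cost of the cycle is at least
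$$\mathbb E\,C_{2n}(N)-1+\tfrac18\mathbb E\Theta. \tag{15}$$

Consider the control which fills the store in periods $0$ and $2n$, empties it in period $2n+1$, and is otherwise idle. Its expected cost is at most
$$\mathbb E\,C_{2n}(N)-1+q\,\mathbb E(N-1)^++(1+q)pd. \tag{16}$$
Since $\mathbb E(N-1)^+\le\mathbb EN^2=O(d^2)$, the last two terms are $O(c_0d)$.

It remains to bound $\mathbb E\Theta$ for the re-solving control. Compare two outcomes of periods $0,\dots,2n-1$. In the first there is no shock. In the second there is exactly one, occurring before period $n$. From period $n$ to period $2n$ the control follows plans $s$ and $s'$ respectively.

Suppose that $\Theta<d/4$ in both outcomes. Then, for $n\le t<2n$,
$$s'_t<1-\tfrac34d<1-\tfrac14d<s_t.$$
Further, the purchase in period $2n$ is less than $d/4$ under $s$, and greater than $3d/4$ under $s'$.

For $n\le t<2n$, lower $s_t$ and raise $s'_t$ by a small amount $\eta$. By convexity, the total insurance cost of the two plans does not increase. Their total trading cost changes by at most
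$$\big(\tfrac78-\tfrac12\big)\eta-\big(\tfrac34-\tfrac14\big)\eta<0.$$
This contradicts the optimality of the two plans.

Hence $\Theta\ge d/4$ either in the first outcome, or in all $n$ outcomes of the second kind. Since $np\ge1$, we obtain $\mathbb E\Theta\ge\frac d4(1-p)^{2n}$.

By (15) and (16), the loss per cycle is at least $d\,(e^{-3}/32-O(c_0))$. A cycle has length at most $3/p+4$. The result follows for small $c_0$, since $\mu=pd$ and $e^{-3}/96>1/2000$. ∎

## 7 Examples

**Shocks of bounded size.** Suppose that $D\le d$ and $\mathbb P(D>1)>0$, as for the loss of a generator whose output takes more than one period to replace. Then $\bar A$ is flat above $d$, while $\beta$ is positive everywhere. For each fixed $E\ge d+1$, Proposition 6 and (11) show that $\operatorname{Reg}(\bar A)$ grows linearly in $q$.

For instance, let $D=2$ with probability $p<1/2$, and $D=0$ otherwise. With $\lambda=(1-p)/p$, the gambler's ruin formula gives
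$$\beta(x)=p\quad(0\le x<1),\qquad \beta(x)=\frac{\lambda-1}{\lambda^{\lfloor x\rfloor+1}-1}\quad(x\ge1).$$
The episode premium is piecewise linear, and its regret is at most $2pL+4L^2/q$ for every capacity.

Here the ruin premium has slope $-q\beta(y)(1-\psi(y+1))$ at $y<E$. For integer $E\ge2$ it is steeper on $(1,2)$ than on $(0,1)$, and so is not convex.

**Exponential shocks.** Let $\bar F(x)=pe^{-\kappa x}$ for $x\ge0$, with $p<\kappa$. Let $\theta\in(0,\kappa)$ solve $\mathbb Ee^{\theta(D-1)}=1$. Stop the martingale $e^{\theta(\Sigma_n-n)}$ at $\tau$, or at the first $n\ge1$ with $\Sigma_n-n+1>x$ if this is no later. The overshoot is exponential, so
$$1=\mathbb E[e^{-\theta h};Z\le x]+\frac{\kappa}{\kappa-\theta}\,e^{\theta(x-1)}\beta(x).$$
Hence $\beta(x)\asymp e^{-\theta x}$, a special case of a result of Iglehart [12].

Apply Proposition 6 with $q\bar F(x)=L/2$. For the opposite bound use (11), noting that $w(u)\le L$ and $u<E$ imply $q\bar F(u)\le2L$. Together these give
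$$\sup_E\operatorname{Reg}(\bar A)\asymp q^{\,1-\theta/\kappa}\qquad\text{as }q\to\infty.$$
The function $q\,\mathbb E(Z-y)^+$ decays exponentially, like the first family of examples in [1]. Its decay rate, however, is the Lundberg exponent $\theta$, which depends on the charging rate and is smaller than $\kappa$.

**Heavy-tailed shocks.** Suppose the shock distribution belongs to the class $\mathcal S^*$, that is, $\bar F>0$ and
$$\int_0^x\bar F(x-y)\bar F(y)\,dy\sim2\mu\bar F(x).$$
Foss and Zachary [13], extending Asmussen [14], prove the following for a random walk whose increments $\xi$ have finite negative mean and distribution in $\mathcal S^*$. If $\tau$ is a stopping time with finite mean, then the probability that the walk exceeds $x$ by time $\tau$ is asymptotic to $\mathbb E\tau\,\mathbb P(\xi>x)$.

Taking $\xi=D-1$ gives $\beta(x)\sim\mathbb E\tau\,\bar F(x)$. Thus (10) holds, and immediate restoration has bounded regret. When $\bar F(x)\sim cx^{-2}$, we have $q\,\mathbb E(Z-y)^+\sim qc\,\mathbb E\tau/y$, which is the second family of examples in [1].

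Insuring one shock at a time is therefore adequate, in the sense of bounded regret, for these heavy tails, where a deep deficit is typically caused by a single shock. It fails in the first two examples, where a deep deficit is caused by a run of shocks. The episode premium covers all three.
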